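# Modality, Runs, Ratchets and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In non-parametric regression Davies and Kovac call a function adequate if its residuals look like white noise, and they seek adequate functions with few local extremes. Their two methods converge at the rates $\log\log n/\log n$ and $(\log n/n)^{1/3}$. We show that both rates lie on one optimal curve relating accuracy to memory. Suppose that the signs of the residuals are read in order by a time-invariant automaton with $S$ states, whose rejections are final and which accepts white noise with probability at least $\alpha$. The run criterion is of this kind, with $S\approx2\log_2n$. Accuracy is that of the worst adequate function with no more local extremes than the true one, on an interval where the true function has a non-zero derivative. For i.i.d. errors with median zero and density $\gamma>0$ there, and for $S\ge5\log_2n$, the best possible accuracy is of order $\max\{\log S/S,(\log n/n)^{1/3}\}$. If $\log n\ll S\ll n^{1/3}(\log n)^{2/3}$ it is asymptotically $\log S/(2\gamma S)$.

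The problem is described in Section 1. Section 2 gives the lower bounds and Section 3 a deterministic criterion which attains the bound for signs. Section 4 deals with low peaks and Section 5 concludes. All proofs are in Section 6.

## 1 Introduction

### 1.1 Definitions of noise

Consider data $(t_i,Y_i)$ with $t_i=i/n$, $i=1,\dots,n$. The *modality* of a function $g$ is the number of sign changes among its non-zero increments $g(t_{i+1})-g(t_i)$. Davies and Kovac (1999) fix a definition of white noise, call $g$ *adequate* if the residuals $Y_i-g(t_i)$ satisfy it, and then minimize the modality.

Their first definition only restricts the longest run of the signs of the residuals. It can be checked with one small counter, but it leads to the rate $\log\log n/\log n$. It is natural to ask whether a better definition of the same simplicity exists. We measure simplicity by the number of states needed to check the definition in one pass, and determine how much accuracy a given number of states can buy.

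### 1.2 Test beds

The fixed function test bed is

$$Y_i=f(t_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where

- the $\varepsilon_i$ are i.i.d. with distribution function $F$, where $F(0)=1/2$ and $F'(0)=\gamma\in(0,\infty)$;
- $f$ is continuously differentiable and consists of $k+1$ strictly monotone pieces of alternating directions;
- $K\subset(0,1)$ is a fixed non-degenerate compact interval on which $f'\ne0$.

We write $\|g\|_K=\max_{t_i\in K}|g(t_i)|$. The accuracy of a definition of noise is

$$\Delta_n=\sup\{\|g-f\|_K:\ g\text{ is adequate and has modality at most }k\},$$

with $\sup\emptyset=0$. When the modality is estimated correctly, the supremum is over the simplest adequate functions.

### 1.3 Scope

The lower bounds concern the set of adequate functions, and hence any bounds which enclose this set, such as those of the run method. They do not say that every rule for selecting one function from the set is inaccurate.

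The automata are time-invariant, so any clock must be paid for in states. Automata with a free clock can be much more powerful (Cover, 1969; Brody and Verbin, 2010) and are not considered here.

### 1.4 Previous work

The run method goes back to Davies (1995). Its rate is Theorem 2.1 of Davies and Kovac (1999), who give no lower bound. Faster rates have been obtained by inverting more elaborate tests. We refer to Dümbgen (1998), to Dümbgen and Johns (2004) for multiscale sign tests, and to Davies, Kovac and Meise (2009), who bound all adequate functions of minimal modality at the rate $(\log n/n)^{1/3}$. Memory is not restricted in this work.

Testing with finite memory is surveyed by Berg, Ordentlich and Shayevitz (2024). The closest result is that of Hellman and Cover (1970), which implies that $S$ states cannot detect a bias of smaller order than $1/S$. Leighton and Rivest (1986) obtain lower bounds from spanning trees, an idea we use in Lemma 6.1. Berg, Ordentlich and Shayevitz (2020) study deterministic automata, including ones which wait for runs.

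In these results the bias is constant and lasts for ever. Here the sample size is fixed and known to the automaton, and the bias is local, varying and at an unknown position. The unknown position is the source of the factor $\log S$.

The criterion of Section 3 is a relative of the counter of Hellman and Cover and of the cumulative sum scheme of Page (1954). Lemma 6.2 is a local analogue of the variance bound of Aldous and Shepp (1987). Lemma 6.3 changes one row of a transition matrix at a time, as O'Cinneide (1993) does for stationary distributions. The term $(\log n/n)^{1/3}$ in the lower bound comes from a standard mixture argument; see Dümbgen and Spokoiny (2001).

## 2 Criteria with finite memory

### 2.1 Automata

The sign of a residual is $+1$ if it is positive and $-1$ otherwise. A *sign criterion with $S$ states* has $S$ working states, one of which is the initial state, and one further absorbing state $\dagger$. It reads signs $s_1,s_2,\dots$ and moves according to

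$$X_t=\Phi(X_{t-1},s_t,U_t).$$

The $U_t$ are i.i.d. and independent of the data. They allow randomization and are drawn once for all candidate functions. The map $\Phi$ does not depend on $t$, but it may depend on $n$, $F$ and even $f$.

Let $T$ be the first time with $X_t=\dagger$. A function is adequate if the signs of its residuals give $T>n$. The criterion has *level* $\alpha$ if independent fair signs give $\mathbf P(T>n)\ge\alpha$. Throughout, $\alpha\in(0,1)$ is fixed.

The run criterion with maximal run length $q$ stores the sign and length of the current run. It has $S=2q+1$ states, and level $\alpha$ is obtained with $q=\log_2n+O(1)$.

### 2.2 Behaviour on fixed function test beds

**Theorem 2.1** *Consider the test bed (1). There is a constant $c>0$, depending only on $f$, $K$ and $\gamma$, with the following property. Let $S=S_n\to\infty$ and for each $n$ take any sign criterion of level $\alpha$ with at most $S$ states. Then for every $\eta\in(0,1)$ there are non-random functions $g_n$ of modality at most $k$ such that, for large $n$,*

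$$\|g_n-f\|_K=\max\left\{(1-\eta)\frac{\log S}{2\gamma S},\ c\left(\frac{\log n}{n}\right)^{1/3}\right\} \tag{2}$$

*and*

$$\liminf_{n\to\infty}\mathbf P(g_n\text{ is adequate})\ge\alpha. \tag{3}$$

Thus $\Delta_n$ is at least (2) with asymptotic probability at least $\alpha$. No sign criterion with $O(\log n)$ states improves on the rate $\log\log n/\log n$, and the rate $(\log n/n)^{1/3}$ requires at least of order $n^{1/3}(\log n)^{2/3}$ states.

The idea is as follows. A monotone function can leave $f$ by $\delta$ at about $1/\delta$ different places. At a typical place the criterion can spend only about $\delta$ of its error probability. For one of the two directions of departure, $S$ states can magnify this by at most about $\exp(2\gamma\delta S)$.

### 2.3 Using more than the signs

Little is gained by letting $\Phi$ read the residual itself in place of its sign. Level $\alpha$ now means that $\varepsilon_1,\dots,\varepsilon_n$ are accepted with probability at least $\alpha$.

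**Theorem 2.2** *Consider the test bed (1) and criteria of level $\alpha$ with at most $S$ states which read the residuals, where $S\to\infty$ and $S\le\sqrt n$. Suppose that either*

*(a) the errors have a positive density whose logarithm is Lipschitz with constant $\kappa$, or*

*(b) the errors are standard Gaussian and $\kappa=\sqrt{2\log n}$.*

*Then for every $\eta\in(0,1)$ there are non-random functions $g_n$ of modality at most $k$ which satisfy (3) and, for large $n$,*

$$\|g_n-f\|_K=(1-\eta)\frac{\log S}{2\kappa S}.$$

For the Cauchy noise with which Davies and Kovac illustrate the run method, $\kappa=1$. There the slow rate is forced by the lack of memory, whether or not only signs are used.

## 3 The ratchet method

### 3.1 The ratchet

Let $M\ge2$ and $q\ge2$ be integers and put $L=qM$. The *ratchet* is a counter with working states $-L+1,\dots,L-1$ which starts at $0$. On reading the sign $s$ it moves from $x$ to $x+s$, with one exception: if $x$ is a non-zero multiple of $M$ and $s$ points towards $0$, it moves to $x+2s$. It rejects on reaching $\pm L$.

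**Lemma 3.1** *For independent fair signs $\mathbf P(T\le n)\le n/(M^22^{q-1})$.*

The ratchet therefore has level $\alpha$ if

$$q=q(M)=\left\lceil\log_2\frac{2n}{(1-\alpha)M^2}\right\rceil. \tag{4}$$

Given $S\ge5\log_2n$, let $M$ be the largest integer with

$$2\le M\le(n/\log n)^{1/3}\quad\text{and}\quad2Mq(M)\le S. \tag{5}$$

It exists for large $n$. The resulting criterion is deterministic, has fewer than $S$ states, and depends only on $n$, $S$ and $\alpha$.

### 3.2 Behaviour on fixed function test beds

From now on $A$ and $c$ denote positive constants which do not depend on $n$ and may change from line to line.

**Theorem 3.1** *Consider the test bed (1) and fix $\eta>0$. Each of the following holds with probability tending to one.*

*(a) For the ratchet (4), (5) with $S\ge5\log_2n$, every adequate function has modality at least $k$, and*

$$\Delta_n\le A\max\left\{\frac{\log S}{S},\left(\frac{\log n}{n}\right)^{1/3}\right\}.$$

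*(b) If in addition $S/\log n\to\infty$ and $S=o(n^{1/3}(\log n)^{2/3})$, then*

$$\Delta_n\le(1+\eta)\frac{\log S}{2\gamma S}.$$

*(c) For the run criterion with $q=\log_2n+O(1)$ and $S=2q+1$,*

$$\Delta_n\le(1+\eta)\frac{\log S}{\gamma S}.$$

As $f$ is adequate with probability at least $\alpha$, the ratchet finds the correct modality with asymptotic probability at least $\alpha$. Part (a) shows that Theorem 2.1 gives the right order for all $S\ge5\log_2n$. Part (b) shows that its constant is exact in the stated range. By (c) the run criterion is asymptotically within a factor of two of every sign criterion of the same size and level.

## 4 Low peaks

Lack of memory also limits which local extremes are found. Let $W\subset[1/4,3/4]$ be a set of $nh$ consecutive design points. With errors as in (1), consider

$$Y_i=\delta\,\mathbf 1_W(t_i)+\varepsilon_i,\qquad h=h_n\to0,\quad 0<\delta=\delta_n\to0. \tag{6}$$

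**Theorem 4.1** *Consider the test bed (6) and fix $\eta\in(0,1)$.*

*(a) Suppose $\delta\le(1-\eta)\log(1/h)/(4\gamma S)$. For any sign criteria of level $\alpha$ with at most $S$ states there are positions of $W$ for which the zero function is adequate with probability at least $\alpha-o(1)$.*

*(b) Suppose $\delta\ge(1+\eta)\log(1/h)/(2\gamma S)$, where $S$ is as in Theorem 3.1(b) and $S^2=o(nh)$. Then with probability tending to one, uniformly in $W$, no monotone function is adequate for the ratchet.*

In this range the critical height is of order $\log(1/h)/S$. For given $h$ and $S$ it does not depend on the number of observations in the peak.

## 5 Conclusion

For the sign criteria of Section 2.1 with $S\ge5\log_2n$, the optimal order of $\Delta_n$ on the test bed (1) is $\log S/S$ until it reaches $(\log n/n)^{1/3}$. The rate of the run method is the value of this expression at $S\asymp\log n$. The rate of the taut string is its value at $S\asymp n^{1/3}(\log n)^{2/3}$. We have determined the best constant strictly between these two orders, but not at the two ends.

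## 6 Proofs

We extend the input beyond time $n$ by further white noise. Under white noise $X_t$ is a homogeneous Markov chain, and $\mathbf P_x$ denotes its law when started at $x$. Put

$$u_t(x)=\mathbf P_x(T>n-t),\qquad Z_t=u_t(X_t),\qquad0\le t\le n.$$

Then $u_t(x)$ is non-decreasing in $t$, and $Z_t$ is a martingale in $[0,1]$ with mean $\mathbf P(T>n)$. By adding unused states we may assume in the lower bounds that there are exactly $S$ working states.

### 6.1 Proof of Theorem 2.1

We need two lemmas. The first bounds the effect of a bias on the state at a geometric time.

**Lemma 6.1** *Let $G$ be independent of everything else, with $\mathbf P(G\ge i)=z^i$ for $i\ge0$ and $0<z<1$. Let $0\le\beta\le1/2$. Every sign criterion with $S$ states has a direction $\sigma\in\{-1,1\}$ with the following property. If under $\mathbf P'$ the signs are independent with $\sigma\mathbf E's_t\in[0,\beta]$ for all $t$, then for every state $x$ and set of states $B$*

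$$\mathbf P'_x(X_G\in B)\le e^{(\beta+\beta^2)S}\,\mathbf P_x(X_G\in B).$$

*Proof.* The left side is the discounted reward $(1-z)\sum_iz^i\mathbf P'_x(X_i\in B)$. Regard the mean of the next sign as a control. Each permitted mean is a mixture of $0$ and $\sigma\beta$, and a finite discounted control problem has an optimal stationary strategy (Blackwell, 1962). So we may assume that in state $x$ the next sign has mean $\sigma\beta_x$, with $\beta_x\in[0,\beta]$.

Let $\Pi$ be the resulting transition matrix, and give each edge $x\to y$, $x\ne y$, the weight $z\Pi(x,y)/(1-z)$. A forest is a set of edges without cycles in which at most one edge leaves each state. Its weight is the product of its edge weights. By the matrix forest theorem (Chebotarev and Agaev, 2002),

$$\mathbf P'_x(X_G=y)=(1-z)(I-z\Pi)^{-1}(x,y)=\frac{\text{weight of the forests whose path from }x\text{ ends at }y}{\text{weight of all forests}}.$$

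Split each edge into two, labelled by the sign which causes the transition. For a labelled forest let $e_x$ be the label of the edge leaving $x$, or $0$ if there is none. Its weight is its weight under fair signs multiplied by $\prod_x(1+\sigma\beta_xe_x)$, the product being over the working states.

Let $j_x\in[-1,1]$ be the mean of $e_x$ when a labelled forest is drawn with probability proportional to its fair weight. Choose $\sigma$ so that $\sigma\sum_xj_x\ge0$. This choice depends only on the criterion and $z$.

The bias multiplies the numerator by at most $\exp(\sum_x\beta_x)$. By Jensen's inequality and $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, it multiplies the denominator by at least $\exp(\sum_x\sigma\beta_xj_x-\beta^2S)$. Finally,

$$\sum_x\beta_x(1-\sigma j_x)\le\beta\sum_x(1-\sigma j_x)\le\beta S.\qquad\square$$

The second lemma says that a small automaton cannot time its rejection accurately.

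**Lemma 6.2** *Let $\ell,J,N$ be positive integers with $N\ge J\ell$. For any initial state, and with a universal constant $A$,*

$$\mathbf P(N<T\le N+\ell)\le A\left(\frac{S^2}{J^3}\right)^{1/9}+\frac{16S}{J\ell}.$$

*Proof.* Denote the left side by $\omega$ and assume $\omega>16S/(J\ell)$. Put

$$H_t(s)=\mathbf P(s<T\le s+\ell\mid X_0,\dots,X_t),\qquad s\in\mathbb Z.$$

The entries of $H_t$ lie in $[0,1]$ and sum to at most $\ell$. So $H_t$ is a martingale in the space of square summable sequences, with $\|H_t\|^2\le\ell$. If $X_t=X_{t'}\ne\dagger$, then $H_{t'}$ is the translate of $H_t$ by $t'-t$.

Divide the times $0,\dots,J\ell-1$ into $J$ blocks $I$ of length $\ell$. Doob's inequality and the orthogonality of martingale increments give

$$\sum_I\mathbf E\max_{t,t'\in I}\|H_{t'}-H_t\|^2\le16\ell. \tag{7}$$

Let $E$ be the event that $H_t(N)>\omega/2$ for all $t\le N$. Optional stopping gives $\mathbf P(E)\ge\omega/2$. We now argue on $E$, where $T>N$.

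If $x$ is visited at time $t\le N$, then $\mathbf P_x(N-t<T\le N-t+\ell)>\omega/2$. For times at least $\ell$ apart these events are disjoint. Treating odd and even blocks separately, we see that each state occurs in at most $4/\omega$ blocks. Hence at least $J/2$ blocks contain at most $d=8S/(\omega J)$ different states. In particular $d\ge1$, and by assumption $d<\ell/2$.

In such a block some state is visited at least $\ell/d$ times. So the block contains times $t<t'$ with $X_t=X_{t'}$ and $t'-t\ge\ell/(2d)$.

For $N-\ell<s\le N$ we have $H_t(s)+H_t(s+\ell)\ge H_t(N)$, and therefore $\|H_t\|^2\ge\ell\omega^2/8$. Let $R=\lceil96d/\omega^2\rceil$ and let $\bar H$ be the average of the translates of $H_t$ by $i(t'-t)$, $0\le i<R$. Its entries are at most $\lceil\ell/(t'-t)\rceil/R\le3d/R$ and sum to at most $\ell$. Thus $\|\bar H\|^2\le\ell\omega^2/32$ and

$$R\,\|H_{t'}-H_t\|\ge\|H_t-\bar H\|\ge\omega\sqrt{\ell/32}.$$

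It follows that $\|H_{t'}-H_t\|^2\ge c\ell\omega^6/d^2$. Substituting in (7) gives $J\omega^7\le Ad^2$, that is, $\omega^9\le AS^2/J^3$. $\square$

*The competing functions.* Let $\delta$ be the right side of (2), $c_0=\min_K|f'|$ and $m=\lceil n\delta/c_0\rceil$. Suppose $f$ increases on $K$ and $t_a,\dots,t_{a+m+1}\in K$. For $a<i\le a+m$ replace $f(t_i)$ by

$$f(t_i)+\delta\,\frac{a+m+1-i}{m}\qquad\text{or by}\qquad f(t_i)-\delta\,\frac{i-a}{m}. \tag{8}$$

If $f$ decreases on $K$, change the signs of both perturbations. Either function is monotone on $K$ in the same direction as $f$, has modality at most $k$, and is at distance $\delta$ from $f$.

The signs of the residuals are independent, and fair outside the window $(a,a+m]$. Inside it their means lie in $[0,\beta]$ for one of the two functions and in $[-\beta,0]$ for the other, where

$$\beta=\max\{2F(\delta)-1,\ 1-2F(-\delta)\}=2\gamma\delta(1+o(1)).$$

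By passing to subsequences we may treat the two terms of (2) separately.

*The first term is the larger.* Then $S\le\sqrt n$ eventually, $m\asymp n\log S/S$, and

$$e^{(\beta+\beta^2)S}=S^{1-\eta+o(1)}. \tag{9}$$

Take $z=1-1/(m\log S)$ and $\ell=\lceil m\log^2S\rceil$. Then $\mathbf P(G<m)\le1/\log S$ and $\mathbf P(G>\ell)\le1/S$.

There are at least $cS/\log^3S$ disjoint intervals $[a,a+\ell]$ whose design points lie in $K$. Since $Z$ is a martingale in $[0,1]$, one of them satisfies

$$\mathbf E(Z_{a+\ell}-Z_a)^2\le A\log^3S/S.$$

Fix this $a$. Let $g_n$ be the function in (8) whose residual signs are biased in the direction $\sigma$ of Lemma 6.1, and let $\mathbf P'$ be the corresponding law.

As $K\subset(0,1)$, we have $n-a-\ell\ge cn$. Lemma 6.2 with $N=n-a-\ell$ and $J=\lfloor N/\ell\rfloor\asymp S/\log^3S$ shows that

$$\max_x\,(u_{a+\ell}(x)-u_a(x))\to0.$$

Fix $\zeta>0$ and let $E$ be the event $u_a(X_{a+G})<u_a(X_a)-2\zeta$. For large $n$, $E$ and $G\le\ell$ together imply $Z_{a+G}<Z_a-\zeta$. By Kolmogorov's inequality,

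$$\mathbf P(E)\le\frac1S+\frac{A\log^3S}{\zeta^2S}.$$

The law of $X_a$ is the same under $\mathbf P$ and $\mathbf P'$. Given $X_a$, the event $E$ says that $X_{a+G}$ lies in a fixed set of states. Lemma 6.1 and (9) therefore give $\mathbf P'(E)\to0$.

For $m\le i\le\ell$ the signs after time $a+i$ are fair, so

$$\mathbf P'(T>n)=\mathbf E'u_{a+i}(X_{a+i})\ge\mathbf E'u_a(X_{a+i}).$$

Averaging over $G$, which lies in $[m,\ell]$ with probability tending to one, we obtain

$$\mathbf P'(T>n)\ge\mathbf E'u_a(X_{a+G})-o(1)\ge\mathbf EZ_a-2\zeta-o(1).$$

Since $\mathbf EZ_a\ge\alpha$ and $\zeta$ is arbitrary, (3) follows.

*The second term is the larger.* Use the first function in (8) on each of $N\asymp1/\delta$ disjoint windows. Under fair signs the $N$ likelihood ratios are independent and have mean one. Their second moments are at most $\exp(m\beta^2)\le n^{1/4}$ if the constant $c$ in (2) is small enough. Their average therefore tends to one in $L^2$. The average of the $N$ acceptance probabilities is then at least $\alpha-o(1)$, and we take for $g_n$ a function with the largest one. $\square$

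### 6.2 Proof of Theorem 2.2

We use a comparison at fixed times. It loses the factor of two which Lemma 6.1 gains by choosing $\sigma$, but it applies to any input and to windows of any length.

Let $\Pi$ be the transition matrix under white noise and let $\lambda\ge1$. Denote by $Q_x$ the compact set of probability vectors $\nu$ such that $b\,\Pi(x,\cdot)\le\nu\le b\lambda\,\Pi(x,\cdot)$ for some $b>0$. Call a step of a chain *$\lambda$-perturbed* if its transition law from each $x$ lies in $Q_x$.

**Lemma 6.3** *Let $B_0\supset B_1\supset\dots\supset B_m$ be sets of states and let $E$ be the event that $X_t\in B_t$ for some $t\le m$. If all steps under $\mathbf P'$ are $\lambda$-perturbed, then $\mathbf P'_x(E)\le\lambda^S\mathbf P_x(E)$.*

*Proof.* Let $C$ be a set of working states. A controller may choose any law in $Q_x$ at states $x\in C$ and must use $\Pi$ elsewhere. Let $v^C_t(x)$ be the largest probability, starting from $x$ at time $t$, that $X_s\in B_s$ for some $s\in[t,m]$. As the sets $B_t$ decrease, backward induction shows that $v_t^C(x)$ is non-increasing in $t$.

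Let $x_0\notin C$ be a working state, and put $v=v^C$ and $w=v^{C\cup\{x_0\}}$. It suffices to prove $w_t\le\lambda v_t$, since the $S$ states can then be added one at a time. We use backward induction on $t$, starting from $w_m=v_m$. At states other than $x_0$ the step follows directly from the dynamic programming recursion, and it is trivial if $x_0\in B_t$.

Suppose $x_0\notin B_t$. Start from $y$ at time $t+1$ and follow an optimal strategy for $w$. Stop at the first time $s\in[t+1,m]$ at which either $X_s\in B_s$ (a success) or $X_s=x_0\notin B_s$ (a return). Let $\varphi(y)$ be the probability of a success and let $\psi(y)=\mathbf E(w_s(x_0);\text{ return})$. Then

$$w_{t+1}=\varphi+\psi,\qquad\psi\le w_t(x_0),\qquad v_{t+1}\ge\varphi+\psi/\lambda.$$

The last inequality uses the induction hypothesis and the fact that no control at $x_0$ is used before stopping.

If $\nu\in Q_{x_0}$ is optimal at time $t$, then

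$$\sum_y\nu(y)(w_t(x_0)-\psi(y))=\sum_y\nu(y)\varphi(y).$$

All terms are non-negative, so

$$\sum_y\Pi(x_0,y)(w_t(x_0)-\psi(y))\le\lambda\sum_y\Pi(x_0,y)\varphi(y).$$

Hence $w_t(x_0)\le\lambda\sum_y\Pi(x_0,y)v_{t+1}(y)=\lambda v_t(x_0)$. $\square$

**Lemma 6.4** *Take $N$ disjoint windows $(a_j,a_j+m]\subset(0,n]$. Suppose that under $\mathbf P^j$ the steps in the $j$th window are $\lambda$-perturbed and all others follow $\Pi$. Then*

$$\max_j\mathbf P^j(T>n)\ge\mathbf P(T>n)-2(\lambda^S/N)^{1/3}.$$

*Proof.* Choose $j$ such that $a=a_j$ satisfies $\mathbf E(Z_{a+m}-Z_a)^2\le1/N$. Given $X_a=x$, the sets $B_t=\{y:u_{a+t}(y)<u_a(x)-\zeta\}$ decrease with $t$. Lemma 6.3 and Kolmogorov's inequality give

$$\mathbf P^j(Z_{a+m}<Z_a-\zeta)\le\frac{\lambda^S}{N\zeta^2}.$$

Therefore

$$\mathbf P^j(T>n)=\mathbf E^jZ_{a+m}\ge\mathbf P(T>n)-\zeta-\frac{\lambda^S}{N\zeta^2}.$$

Take $\zeta=(\lambda^S/N)^{1/3}$. $\square$

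*Proof of (a).* Use the first function in (8) with $\delta=(1-\eta)\log S/(2\kappa S)$. As $n\delta\to\infty$, there are $N\asymp1/\delta$ disjoint windows in $K$. A shift of at most $\delta$ multiplies the error density by a factor between $e^{-\kappa\delta}$ and $e^{\kappa\delta}$. Lemma 6.4 applies with $\lambda=e^{2\kappa\delta}$, and $\lambda^S/N\le AS^{1-\eta}\delta\to0$.

*Proof of (b).* Take the same functions and condition every residual to lie in $[-\kappa,\kappa]$. Since $n\mathbf P(|\varepsilon_1|>\kappa-\delta)\to0$, this changes each acceptance probability by $o(1)$. On $[-\kappa,\kappa]$ the likelihood ratio of a shift by at most $\delta$ varies by a factor of at most $e^{2\kappa\delta}$. The argument for (a) now applies. $\square$

### 6.3 Proof of Lemma 3.1

Put $D(0)=1$ and

$$D(x)=2+D(x-1)+\mathbf 1\{M\mid x\}D(x-2),\qquad x\ge1.$$

With $V(x)=\sum_{0\le y<x}D(y)$, the process $V(|X_t|)-t$ is a martingale until $\pm L$ is reached. Hence $V(L)\mathbf P(T\le n)\le n$.

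The function $D$ is increasing, $D(M)=4M-2\ge2M$, and $D((j+1)M)\ge2D(jM)$. Thus $V(L)\ge MD((q-1)M)\ge M^22^{q-1}$. $\square$

### 6.4 Proof of Theorem 3.1

We may assume $\eta\le1$. Put $L_0=q(M-1)$. By (4) and (5), $q\asymp\log n$ and $M^22^q\le An$.

If $M=\lfloor(n/\log n)^{1/3}\rfloor$, then $L_0\asymp n^{1/3}(\log n)^{2/3}$. Otherwise $S<2(M+1)q$, so that

$$\frac{M-1}{M+1}\cdot\frac S2\le L_0\le\frac S2.$$

In either case $\log L_0/L_0$ is at most a constant multiple of the maximum in (a). Under the assumptions of (b) we have $M\to\infty$, $L_0\sim S/2$ and $M^3\log n=o(n)$.

*Forcing sequences.* Let $\tilde X$ be the ratchet started at $-L+1$ and modified so that it stays there instead of moving to $-L$. Call a finite sequence of signs *forcing* if it drives $\tilde X$ to $L$.

The transition map of the ratchet is non-decreasing in both the state and the sign. So if a block of residual signs is coordinatewise at least a forcing sequence, the true counter stays at or above $\tilde X$ until it rejects. It must therefore reject by the end of the block.

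Suppose the signs are i.i.d. with $\mathbf P(s_t=1)=p\in[1/2,1)$. Write $r=(1-p)/p=e^{-\theta}$ and $\rho=2r^{M-1}$. We now define

$$D(x)=\begin{cases}4M-2\big((-x-1)\bmod M\big),&x<0,\\[2pt]2+r\big(D(x-1)+\mathbf 1\{x>0,\ M\mid x\}D(x-2)\big),&x\ge0,\end{cases}$$

and $V(x)=\sum_{y=x}^{L-1}D(y)$.

At $x\ge0$ the expected decrease of $V(\tilde X)$ in one step is $2p\ge1$. At $x<0$ the decrease caused by a positive sign exceeds the increase caused by a negative sign by at least $2$, so the expected decrease is again at least $1$. The expected time to reach $L$ from any state is therefore at most $\tau=V(-L+1)$.

We have $D(0)\le5M$ and, for $j\ge0$ and $0\le i<M$,

$$D(jM+i)\le2i+r^iD(jM),\qquad D((j+1)M)\le4M+\rho D(jM).$$

It follows that

$$D(jM+i)\le7M\sum_{l=0}^j\rho^l,\qquad\tau\le11M^2\sum_{l=0}^{q-1}(q-l)\rho^l. \tag{10}$$

If $\theta(M-1)\le1/4$, then $\rho>3/2$ and the last sum is at most $6\rho^q$. Otherwise $q<4\theta L_0$ and the sum is at most $q^2\max\{1,\rho^q\}$. Since $\rho^q=2^qe^{-\theta L_0}$, in both cases

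$$\tau\le A(1+\theta L_0)^2\big(M^2+ne^{-\theta L_0}\big). \tag{11}$$

Markov's inequality and the Markov property give

$$\mathbf P(m\text{ signs are not forcing})\le2^{-\lfloor m/\lceil2\tau\rceil\rfloor}. \tag{12}$$

*Choice of blocks.* Put $\delta=(1+\eta)\log L_0/(4\gamma L_0)$, which tends to zero. For the signs of $\varepsilon_i+\delta$ we have

$$\theta L_0=(1+\eta+o(1))\log L_0.$$

We choose $m$ so that, with probability tending to one, these signs are forcing on each of the $\lfloor n/m\rfloor$ consecutive blocks of length $m$.

Suppose first that $M\le n^{1/3-\eta/20}$, and take $m=\lceil n/L_0\rceil$. By (11), $m/\tau\ge cL_0^{\eta/4}/\log^2L_0$. There are at most $L_0$ blocks, so (12) suffices.

Suppose next that $M>n^{1/3-\eta/20}$. Then $q\log2\le(1/3+\eta/10)\log n+O(1)$, and

$$\theta(M-1)=\frac{\theta L_0}{q}\ge(1+\eta+o(1))\frac{1-3\eta/20}{1+3\eta/10}\log2.$$

The factor multiplying $\log2$ has a limit greater than one, so $\rho\le1-c$. By (10), $D\le AM$ and $\tau\le AM^2\log n$. Until $L$ is reached, $V(\tilde X_t)+t$ is a supermartingale with increments bounded by $AM$. For $m\ge2\tau$, Azuma's inequality bounds the probability in (12) by $\exp(-cm/M^2)$. This is at most $n^{-2}$ for $m=\lceil AM^2\log n\rceil$ with $A$ large enough.

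In the first case $m/n=o(\delta)$. In the second $m/(n\delta)\asymp M^3\log n/n$. So $m/n=O(\delta)$ always, and $m/n=o(\delta)$ under the assumptions of (b).

*Proof of (a) and (b).* If $g\le f-\delta$ throughout a block, its residual signs there are at least those of $\varepsilon_i+\delta$, and $g$ is rejected. The same argument applies in the other direction. Hence, with probability tending to one,

$$\text{every adequate }g\text{ has in every block a point with }g>f-\delta\text{ and a point with }g<f+\delta. \tag{13}$$

Both $\delta$ and $m/n$ tend to zero. So for large $n$, (13) implies that on any fixed interval where $f$ is strictly monotone, $g$ has a non-zero increment in the direction of $f$.

Choose a compact interval $K'$ which contains $K$ in its interior and lies in the interior of the same monotone piece of $f$. Apply the last remark to one interval on each side of $K'$ within this piece, and to one interval in each other piece. It shows that $g$ has modality at least $k$, and at least $k+2$ if it has an increment in $K'$ against the direction of $f$.

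An adequate $g$ of modality at most $k$ is therefore monotone on $K'$ in the direction of $f$. Comparing $g(t)$ for $t\in K$ with the points supplied by (13) in the two neighbouring blocks gives

$$\|g-f\|_K\le\delta+2\|f'\|_\infty\,m/n.$$

This proves (a) and, as $\eta$ is arbitrary, (b).

*Proof of (c).* Now call a sequence forcing if it contains $q+1$ consecutive positive signs, and put $\delta=(1+\eta)\log q/(2\gamma q)$. For the signs of $\varepsilon_i+\delta$ the expected waiting time for such a run is at most

$$\tau=\frac{p^{-(q+1)}}{1-p}=nq^{-1-\eta+o(1)}.$$

With $m=\lceil n/q\rceil$, inequality (12) again yields (13). Since $m/n=o(\delta)$ and $\delta\sim(1+\eta)\log S/(\gamma S)$, the proof ends as before. $\square$

### 6.5 Proof of Theorem 4.1

*Proof of (a).* There are $N\asymp1/h$ disjoint positions for $W$. The residual signs of the zero function are fair outside $W$ and have mean $b=2\gamma\delta(1+o(1))$ inside. Lemma 6.4 applies with $\lambda=(1+b)/(1-b)$, and $\lambda^S/N\le h^{\eta+o(1)}\to0$.

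*Proof of (b).* Put $\delta_*=\log(1/h)/(2\gamma S)$, which tends to zero because $h\ge1/n$. Let $\delta_1=(1+\eta/2)\delta_*$ and $\delta_0=(\eta/2)\delta_*$. We have $L_0\sim S/2$ and $M\log(1/h)\le AS$. For the shifts $\delta_1$ and $\delta_0$, in either direction, (11) gives respectively

$$\tau\le A\big(S^2+nh^{1+\eta/3}\big)=o(nh),\qquad\tau\le A\big(S^2+nh^{\eta/3}\big)=o(n).$$

By (12), with probability tending to one, every adequate $g$ exceeds $\delta-\delta_1\ge\delta_0$ somewhere in $W$, and is below $\delta_0$ somewhere in $[0,1/4)$ and somewhere in $(3/4,1]$. Such a function is not monotone. $\square$
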